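# The Price of Co-Exploration: Tight Long-Run Regret of Global Information-Directed Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Global information-directed sampling (GIDS) trades the reward of the current user against information about a population of users. Mukherjee et al. [2026] introduced the rule and left its regret open. We analyse its mutual-information form with exact inference, sequential users, Gaussian noise, and a well-specified log-Gaussian-process prior of rank $d$ on a finite grid. Suppose that the prior can reweight users by their best arm and that the rule has no stabilising constant. With $K$ arms and sessions of length $H$, the lower limit of the Bayes regret per user is then at most $3(KdH^2)^{1/3}$. For every $d\ge 2K-2$, we construct such a prior on which it is at least a constant times $\min\{H,(KdH^2)^{1/3}\}$. The order $H^{2/3}$ already occurs with two arms and a squared-exponential kernel on a horizon-dependent three-point grid, where any fixed positive stabiliser raises it to order $H$. Thompson sampling pays $O(\sqrt{KH\log K})$ per user, so GIDS admits no general sublinear multi-task regret bound.

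## 1 Introduction

A recommender or a clinical decision aid meets many users and has few interactions with each. Every reward informs it about the user being served and about the population from which later users will come. How well does a policy serve its users if it explores only for the second purpose?

The CoCo-Bandits framework [Mukherjee et al., 2026] makes this question precise. It places a log-Gaussian-process prior on the population and proposes two rules. Nonparametric meta-prior Thompson sampling (NPM-TS) acts on a posterior draw. GIDS minimises the ratio of squared regret to information about the population. Under contraction and stability assumptions, and after one forced pull per arm, the authors prove that NPM-TS has sublinear regret relative to Thompson sampling with the true prior (TP-TS). The extension to GIDS is part of their main open theoretical question.

As a running example, consider a standard treatment and an alternative that helps only some users. After $n$ users, the frequency of responders is known to relative accuracy about $n^{-1/2}$. If the current user responds with posterior probability $\pi$, a trial of the alternative gives about $\pi^2/n$ nats on the population. The standard treatment also gives information: about $d/(nH)$ nats per pull, if its mean depends on $d$ population parameters. GIDS tries the alternative only while $\pi\cdot\pi^2/n\gtrsim d/(nH)$. The number of users cancels. The rule therefore keeps giving up at $\pi\approx(d/H)^{1/3}$ and loses about $d^{1/3}H^{2/3}$ per user. Our theorems make this calculation rigorous and show that it describes the worst case.

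| Rule | Upper bound | Worst-case lower bound |
|---|---|---|
| TP-TS, NPM-TS | $\sqrt{2.5KH\log K}$ (known) | |
| GIDS, no stabiliser | $3(KdH^2)^{1/3}$ | $c\min\{H,(KdH^2)^{1/3}\}$ for $d\ge2K-2$ |
| GIDS, fixed positive stabiliser | $H$ (trivial) | $cH$ for $K=2$, $d=3$ |
| GIDS with the best arm added to its target | $\sqrt{10KH\log K}$ | |

Table 1: Long-run Bayes regret per user (Section 2.3), for priors that satisfy Assumption 1.

**Related work.** Our work relates to information-directed sampling (IDS) [Russo and Van Roy, 2018], its analysis under indirect feedback [Kirschner et al., 2020, Lattimore and György, 2021], and learned priors for Thompson sampling [Basu et al., 2021, Simchowitz et al., 2021, Hong et al., 2022]. In the usual IDS analysis, the information target determines the best action. The target of GIDS does not: its information gain vanishes as users accumulate, while each new user still incurs regret. To our knowledge, no regret bound was known for this rule. Appendix A compares the arguments.

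**Contributions.**

- **Guarantee.** For priors that can reweight users by their best arm, we bound the Bayes regret of unstabilised GIDS.
- **Matching lower bound.** For $d\ge2K-2$, the long-run bound, capped at $H$, is optimal in $K$, $d$ and $H$ up to a universal constant.
- **Standard kernels.** On a three-point grid, every centred non-degenerate prior with variances at most one gives linear multi-task regret for large $H$.
- **Repair.** Adding the user's best arm to the information target restores a $\sqrt H$ bound.

Section 2 gives the setting and Section 3 the rules. Section 4 states the results, and Section 5 discusses their scope. Appendix B contains the proofs.

## 2 Problem Setting

### 2.1 Environment and Interaction Protocol

There are $K\ge2$ arms, numbered $0,\dots,K-1$. A user type $z=(\boldsymbol\mu,x)$ consists of means $\boldsymbol\mu\in[0,1]^K$ and an observed context $x$, and belongs to a finite grid $\mathcal Z$. Fix a best arm $a^\star(z)$ for each type. The population is

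$$p^\xi(z)\propto\exp\big(f_0(z)+\xi^\top\phi(z)\big),\qquad \xi\sim\mathcal N(0,I_d).$$

Every Gaussian process on the grid, and every truncated Karhunen–Loève expansion of one, has this form.

The environment draws $\xi$ once and then draws $z_1,z_2,\dots$ independently from $p^\xi$. Users are served one at a time for $H$ rounds each. Arm $a_t$ returns the current user's mean $\mu_{a_t}$ plus independent $\mathcal N(0,1)$ noise.

### 2.2 Observations

The data $\mathcal D_t$ comprise all contexts, actions and rewards available before the action in round $t$. Let $Q_t$ be the posterior of $\xi$. Given $\xi$ and $\mathcal D_t$, the current user $i$ has type distribution

$$\pi_t^\xi(z)\propto p^\xi(z)\,\mathbb 1\{x(z)=x_i\}\prod_s e^{-(r_s-\mu_{a_s}(z))^2/2},$$

where $s$ runs over that user's earlier rounds. We write $\mathbb E_t^\xi$ and $\mathrm{Cov}_t^\xi$ for its moments, and define

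$$\bar\mu_t^\xi(a):=\mathbb E_t^\xi[\mu_a],\qquad \Delta_t^\xi(a):=\mathbb E_t^\xi[\max_k\mu_k-\mu_a].$$

### 2.3 Performance Metric

The Bayes regret of user $i$ is $R_i:=\sum_t\mathbb E[\Delta_t^\xi(a_t)]$, summed over that user's rounds. The expectation includes $\xi$. The cumulative regret and the *long-run regret per user* are

$$\mathrm{BR}(N):=\sum_{i\le N}R_i,\qquad R_\infty:=\liminf_{N\to\infty}\frac{\mathrm{BR}(N)}N.$$

For a fixed population $\xi$, the multi-task regret $\mathrm{MTR}^\xi(N)$ is the policy's expected regret over $N$ users minus that of TP-TS.

## 3 Decision Rules

**Thompson sampling.** TP-TS plays the best arm of a draw from $\pi_t^\xi$, using the true $\xi$. NPM-TS first replaces $\xi$ by a draw from $Q_t$. The predictive reward laws are sub-Gaussian with variance proxy $5/4$, so the bound of Russo and Van Roy [2016] gives regret at most

$$\sqrt{\tfrac52KH\log K}\tag{1}$$

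per user. This holds for TP-TS on every population, and for NPM-TS on average over $\xi$.

**Global information-directed sampling.** Let $I_t(a)$ be the mutual information, given $\mathcal D_t$, between $\xi$ and a reward from arm $a$. Extend $I_t$ and $\Delta_t^\xi$ linearly to distributions over arms. With stabiliser $\epsilon\ge0$, GIDS draws $\tilde\xi_t\sim Q_t$ and samples its action from

$$\rho^{\tilde\xi_t}\in\arg\min_\rho\frac{\Delta_t^{\tilde\xi_t}(\rho)^2}{I_t(\rho)+\epsilon}.\tag{2}$$

We set $0/0=0$ and $u/0=\infty$ for $u>0$. If every denominator vanishes, the rule minimises $\Delta_t^{\tilde\xi_t}$. Any measurable tie-breaking is allowed.

Rule (2) is the one that Mukherjee et al. [2026, Appendix D.6] implement, with the exact posterior in place of particles. Their Section 3.3 instead averages the entropy reduction under the sampled population. That quantity can be negative, and we do not analyse it.

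## 4 Theoretical Analysis

**Scope of the analysis.** The prior is correctly specified and inference is exact, so all losses below come from the decision rule. The letters $c,C$ denote positive universal constants whose values may change. The upper bound needs one condition.

**Assumption 1** (Best-arm coverage)**.** *For each arm $a$, there is $v_a\in\mathbb R^d$ such that $v_a^\top\phi(z)-\mathbb 1\{a^\star(z)=a\}$ is constant on $\mathcal Z$.*

The assumption holds whenever the kernel matrix on the grid is nonsingular. Any truncated model satisfies it after at most $K-1$ features are added. Put

$$\kappa:=\sum_a\|v_a\|^2,\qquad F:=\max_z\|\phi(z)\|,\qquad\gamma_N:=\tfrac d2(\log N+1+F^2).$$

**Theorem 1** (Regret of GIDS)**.** *Under Assumption 1, GIDS with $\epsilon=0$ satisfies, for every $N$,*

$$\mathrm{BR}(N)\le\big(40KH^2N^2(N+\kappa)\gamma_N\big)^{1/3}+\sqrt{\tfrac52KNH\gamma_N}.\tag{3}$$

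*Moreover, $R_\infty\le3(KdH^2)^{1/3}$.*

The second term of (3) is the cost of acting on a sampled population, and it is sublinear in $N$. The first is the cost of learning about individual users only as a by-product of learning the population. The next theorem shows that this cost is real.

**Theorem 2** (Matching lower bound)**.** *For all $K\ge2$, $d\ge2K-2$ and $H\ge1$, there is a rank-$d$ model satisfying Assumption 1 on which GIDS, with any $\epsilon\ge0$, has*

$$R_\infty\ge\liminf_{i\to\infty}R_i\ge c\min\{H,(KdH^2)^{1/3}\}.$$

For $\epsilon=0$ and $d\ge2K-2$, the worst case of $R_\infty$ under Assumption 1 is therefore of exact order $\min\{H,(KdH^2)^{1/3}\}$. The dimension of the population model continues to affect each user after arbitrarily many others have been served. Once $d\ge H/K$, the rule can lose a constant in every round.

Theorem 2 uses a kernel designed for the purpose. The exponent $2/3$ also arises with ordinary kernels and without context.

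**Theorem 3** (Non-degenerate kernels)**.** *Let $K=2$, $H\ge2$ and $\eta=1/(4\sqrt H)$. Let the grid consist of the three mean vectors*

$$(\tfrac12,0),\qquad(\tfrac12,1),\qquad(\tfrac12+\eta,0).$$

*Take any centred Gaussian prior on the three log-weights with nonsingular covariance and variances at most one. Then GIDS has $R_\infty\ge cH^{2/3}$ if $\epsilon=0$, and $R_\infty\ge cH$ for every fixed $\epsilon>0$. Both bounds also hold if each session begins with one forced pull per arm.*

The theorem covers the unit-variance squared-exponential kernel with any lengthscale. By the reverse Fatou lemma and (1), a set of fixed populations of positive prior probability satisfies

$$\limsup_{N\to\infty}\mathrm{MTR}^\xi(N)/N\ge cH^{2/3}-2\sqrt H.$$

The right-hand side is positive for large $H$. Giving both rules the forced pulls lowers it by at most $2$. Hence the sublinear guarantee for NPM-TS cannot be extended to GIDS.

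**Proposition 4** (Adding the best arm)**.** *Replace $I_t(a)$ in (2) by the mutual information between the reward and $(\xi,a^\star(z_i))$, where $i$ is the current user, and take $\epsilon=0$. Without Assumption 1,*

$$\mathrm{BR}(N)\le\sqrt{10KNH(N\log K+\gamma_N)},\qquad R_\infty\le\sqrt{10KH\log K}.$$

This adaptation of the standard IDS bound locates the loss in the choice of information target.

## 5 Conclusion

Under best-arm coverage, unstabilised GIDS learns about individual users even though it assigns that information no value of its own. Its worst-case long-run regret has exponent $2/3$ in the session length and grows with the rank of the population model. A fixed stabiliser, however small, can make that regret linear in the session length.

**Scope of the results.** The upper bounds are averages over the prior. The sharp rate concerns a lower limit; the finite-$N$ bound (3) carries an additional factor $(\log N)^{1/3}$. The lower bounds use horizon-dependent grids and apply after sufficiently many users. They do not contradict the favourable short-run experiments of Mukherjee et al. [2026].

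**Future work.** The grid in Theorem 3 is not a product grid. Whether a nonsingular kernel on a full product grid gives a better exponent remains open, as does the analysis of particle approximations.

## References

K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning under myopic behavior. *NeurIPS*, 2023.

S. Basu, B. Kveton, M. Zaheer, and C. Szepesvári. No regrets for learning the prior in bandits. *NeurIPS*, 2021.

B. Clarke and A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 36(3), 1990.

M. Q. Elahi, M. Kocaoglu, and M. Ghasemi. Information-directed sampling for causal bandits. arXiv:2607.15577, 2026.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

B. Hao, T. Lattimore, and C. Qin. Contextual information-directed sampling. *ICML*, 2022.

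J. Hong, B. Kveton, M. Zaheer, and M. Ghavamzadeh. Hierarchical Bayesian bandits. *AISTATS*, 2022.

J. Kirschner, T. Lattimore, and A. Krause. Information directed sampling for linear partial monitoring. *COLT*, 2020.

J. Kirschner, T. Lattimore, C. Vernade, and C. Szepesvári. Asymptotically optimal information-directed sampling. *COLT*, 2021.

T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.

S. Mukherjee, S. Lebedeva, J. Brandt, V. Margraf, J. Hanselle, K. Yamaoka, V. Bengs, S. Konigorski, E. Hüllermeier, and S. J. Vollmer. Co-exploration and co-exploitation via shared structure in multi-task bandits. *EWRL*, 2026.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 17, 2016.

D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 66(1), 2018.

M. Simchowitz, C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dudík, and R. Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*, 2021.

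Y. Song, A. Russo, and A. Pacchiano. Future information-directed sampling for Bayesian nonstationary bandits. arXiv:2609.33981, 2026.

# Appendix

## A Extended Related Work

**Information-directed sampling.** The ratio analysis and the decoupling step in Section B.2 follow Russo and Van Roy [2016, 2018]. Kirschner et al. [2020] obtain exponent $2/3$ in globally observable games by mixing a greedy action with an informative one, and Lattimore and György [2021] develop the corresponding generalised ratio. Lemma 3(b) uses that mixture. Lemma 3(a) is the almost-greedy property of Kirschner et al. [2021]. In those games the feedback can force exponent $2/3$. Here the feedback permits exponent $1/2$, and the objective causes the loss.

Hao et al. [2022] show that a contextual form of IDS can misallocate exploration when it ignores future contexts. Recent variants treat causal and nonstationary bandits [Elahi et al., 2026, Song et al., 2026]. The linear bound for a fixed stabiliser reflects the known failure of greedy learning [Banihashem et al., 2023].

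**Hierarchical models.** Basu et al. [2021] and Hong et al. [2022] separate the regret of Thompson sampling into a task term and a population term. The population term is amortised over users. Theorem 2 shows that the dependence on the population dimension need not be amortised for GIDS.

**Bayesian information bounds.** Lemma 2 is a conditional van Trees inequality [Gill and Levit, 1995]. We use it in an upper bound on regret: because the population cannot be learned too quickly, information about a user remains valuable to GIDS. Lemma 4 is a standard bound of the kind studied by Clarke and Barron [1990].

## B Proofs for Section 4

### B.1 Information and Ratio Lemmas

**Lemma 1** (Information and variance)**.** *Let $r=u+Z$, where $u\in[0,1]$ and $Z\sim\mathcal N(0,1)$ is independent of $(u,V)$. Then $I(V;r)\ge\frac25\mathrm{Var}(\mathbb E[u\mid V])$. If $u\in\{0,1\}$, then also $I(V;r)\le4\,\mathrm{Var}(\mathbb E[u\mid V])$.*

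*Proof.* The law of $r$ is sub-Gaussian with proxy $5/4$. By the Donsker–Varadhan formula, a law whose mean differs from $\mathbb Er$ by $y$ has divergence at least $2y^2/5$ from it. Average over $V$.

For the second claim, let $\varphi_j$ be the $\mathcal N(j,1)$ density. The marginal density of $r$ dominates $\varphi_0/2$ or $\varphi_1/2$, and $\int(\varphi_1-\varphi_0)^2/\varphi_j=e-1$. The conditional law therefore has $\chi^2$-divergence at most $2(e-1)(\mathbb E[u\mid V]-\mathbb Eu)^2$ from the marginal. This bounds the Kullback–Leibler divergence. □

**Lemma 2** (Lower bound on population information)**.** *Let $h-v^\top\phi$ be constant on $\mathcal Z$, and suppose that $n$ users have arrived by round $t$. Define*

$$S:=-v^\top\xi+\sum_{i\le n}\big(h(z_i)-\mathbb E_{p^\xi}h\big).$$

*Then $\mathbb ES^2=\|v\|^2+n\,\mathbb E\,\mathrm{Var}_{p^\xi}(h)$, and for every arm $a$,*

$$\big(\mathbb E_{Q_t}\mathrm{Cov}_t^\xi(\mu_a,h)\big)^2\le\tfrac52\,I_t(a)\,\mathbb E[S^2\mid\mathcal D_t].$$

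*Proof.* Given $\xi$, the summands are independent and centred, which gives the identity.

Given $z_1,\dots,z_n$, the parameter $\xi$ is independent of $\mathcal D_t$. Its density is proportional to $e^{-\|\xi\|^2/2}\prod_ip^\xi(z_i)$, whose logarithmic derivative along $v$ is $S$. The bounded function $g(\xi)=\bar\mu_t^\xi(a)-\mathbb E_{Q_t}\bar\mu_t^\xi(a)$ has derivative $\mathrm{Cov}_t^\xi(\mu_a,h)$ along $v$. Integrating by parts and averaging over the types gives

$$\mathbb E_{Q_t}\mathrm{Cov}_t^\xi(\mu_a,h)=-\mathbb E[gS\mid\mathcal D_t].$$

Apply Cauchy–Schwarz and Lemma 1. □

**Lemma 3** (Minimisers of the ratio)**.** *Let $\rho$ be chosen by (2) for vectors $\Delta\in[0,1]^K$ and $I\ge0$. Let arm $g$ minimise $\Delta$, and put $I^\star=\max_aI(a)$.*

*(a) If $\epsilon=0$, then $\Delta(\rho)\le2\Delta(g)$.*

*(b) If $\epsilon=0$, then $\Delta(\rho)I^\star\le4I(\rho)$.*

*(c) For any $\epsilon\ge0$, every arm with $\rho_a>0$ satisfies*

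$$2\big(\Delta(a)-\Delta(g)\big)\big(I(g)+\epsilon\big)\le\Delta(g)I(a).$$

*Proof.* The claims are immediate if $\Delta(g)=0$ or if all denominators vanish. Otherwise the minimum ratio is finite and positive.

(a) Mixing $\rho$ with weight $s$ on $g$ gives ratio at most $((1-s)\Delta(\rho)+s\Delta(g))^2/((1-s)I(\rho))$, with equality at $s=0$. The logarithmic derivative there is $2\Delta(g)/\Delta(\rho)-1$, and it must be nonnegative.

(b) Play a most informative arm with probability $\Delta(g)$, and otherwise play $g$. This mixture has ratio at most $4\Delta(g)/I^\star$. Hence $\Delta(\rho)^2I^\star\le4\Delta(g)I(\rho)\le4\Delta(\rho)I(\rho)$.

(c) We may assume $I(g)+\epsilon>0$. The first-order condition for moving mass from $a$ to $g$ gives

$$2(\Delta(a)-\Delta(g))\le I(a)\,\frac{\Delta(\rho)}{I(\rho)+\epsilon}.$$

The ratio of $\rho$ is at most that of $g$, and $\Delta(\rho)\ge\Delta(g)$. The last fraction is therefore at most $\Delta(g)/(I(g)+\epsilon)$. □

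**Lemma 4** (Information budget)**.** *For every policy, $\sum_{t\le NH}\mathbb E I_t(a_t)\le I(\xi;z_1,\dots,z_N)\le\gamma_N$.*

*Proof.* The first inequality follows from the chain rule and data processing. For the second, fix $\xi$ and put $\nu=\mathcal N(\xi,I_d/N)$. By Jensen's inequality, the divergence of $(p^\xi)^{\otimes N}$ from its prior mixture is at most

$$\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,I_d)\big)+N\,\mathbb E_{\xi'\sim\nu}\mathrm{KL}(p^\xi\|p^{\xi'}).$$

The first term has expectation $\frac d2(\log N+1/N)$. The log-normaliser has Hessian at most $F^2I_d$, so the second term is at most $dF^2/2$. □

### B.2 Proofs of the Upper Bounds

**Proof of Theorem 1.** Fix a round of user $i$, condition on $\mathcal D_t$, and drop the index $t$. Put $\bar\rho=\mathbb E_Q\rho^\xi$ and $\delta=\mathbb E_Q\Delta^\xi(\rho^\xi)$. The conditional expected regret is

$$\delta+\sum_a\mathbb E_Q\Big[\rho_a^\xi\big(\bar\mu^\xi(a)-\mathbb E_Q\bar\mu^\xi(a)\big)\Big]\le\delta+\sum_a\sqrt{\tfrac52\bar\rho_aI(a)}\le\delta+\sqrt{\tfrac52KI(\bar\rho)}.\tag{4}$$

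Here we used $(\rho_a^\xi)^2\le\rho_a^\xi$, Lemma 1, and Cauchy–Schwarz twice.

Let $h_a=\mathbb 1\{a^\star=a\}$. Under $\pi^\xi$, a Thompson step has regret $\sum_a\mathrm{Cov}^\xi(\mu_a,h_a)$, which is at least $\min_a\Delta^\xi(a)$. Let $S_a$ be the variable of Lemma 2 for $h_a$, and put $\mathcal J=\sum_a\mathbb E[S_a^2\mid\mathcal D_t]$. Lemmas 3(a) and 2 give

$$\delta\le2\sum_a\mathbb E_Q\mathrm{Cov}^\xi(\mu_a,h_a)\le\sqrt{10KI^\star\mathcal J}.$$

Averaging Lemma 3(b) over $Q$ gives $\delta I^\star\le4I(\bar\rho)$. Combining the two,

$$\delta^3\le40K\mathcal J\,I(\bar\rho).\tag{5}$$

Since $\sum_a\mathrm{Var}_{p^\xi}(h_a)\le1$, we have $\mathbb E\mathcal J\le i+\kappa$. Let $G_i$ be the sum of $\mathbb EI_t(a_t)$ over the rounds of user $i$. Equations (4) and (5) and Hölder's inequality yield

$$R_i\le\big(40KH^2(i+\kappa)G_i\big)^{1/3}+\sqrt{\tfrac52KHG_i}.$$

Lemma 4 gives $\sum_{i\le N}G_i\le\gamma_N$. Summing and applying Hölder's inequality again proves (3).

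For the long-run bound, sum with weights $1/i$:

$$\sum_{i\le N}\frac{R_i}i\le(40KH^2\gamma_N)^{1/3}\Big(\sum_{i\le N}\frac{\sqrt{i+\kappa}}{i^{3/2}}\Big)^{2/3}+\sqrt{5KH\gamma_N}=\big((20KdH^2)^{1/3}+o(1)\big)\log N.$$

By summation by parts, the left-hand side is at least $\sum_{i<N}\mathrm{BR}(i)/(i(i+1))\ge(R_\infty-o(1))\log N$. Finally, $20^{1/3}<3$. □

**Proof of Proposition 4.** Write $I^+\ge I$ for the enlarged information. Put $g_a=\mathrm{Cov}^\xi(\mu_a,h_a)$ and $q_a=\mathbb E^\xi h_a$. The chain rule and Lemma 1, applied conditionally on $\xi$, give $I^+(a)\ge\frac25\mathbb E_Q[g_a^2/q_a]$.

By Cauchy–Schwarz, the distribution $q$ has ratio at most $\sum_ag_a^2/(q_aI^+(a))$. This quantity has $Q$-mean at most $5K/2$. Hence $\delta\le\sqrt{\frac52KI^+(\bar\rho)}$, and (4) bounds the regret of the round by $\sqrt{10KI^+(\bar\rho)}$. The total information about $(\xi,a^\star(z_1),\dots,a^\star(z_N))$ is at most $\gamma_N+N\log K$. Summation with Cauchy–Schwarz finishes the proof. □

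### B.3 Ingredients for the Lower Bounds

In both constructions, arm $0$ has mean $\frac12$ or $\frac12+\eta$, where $\eta=1/(4\sqrt H)$. Every other arm has mean $0$ or $1$. For the current user, define the likelihood ratios

$$L_0=\exp\sum_{s:a_s=0}\eta\big(r_s-\tfrac12-\tfrac\eta2\big),\qquad L_k=\exp\sum_{s:a_s=k}\big(r_s-\tfrac12\big)\quad(k\ge1).$$

If arm $k$ has mean $0$, then $L_k$ is a nonnegative martingale started at $1$. The process $\log L_0$ is a martingale of variance at most $1/16$ plus a drift of size at most $1/32$. The maximal inequalities of Doob and Kolmogorov therefore control these processes over a whole session.

The next lemma shows that population information is *quadratic* in the odds that an arm is good.

**Lemma 5** (Upper bound on population information)**.** *Suppose that the current user has a class $j$ with $\pi_t^\xi(j=k)\propto o_kw_k(\xi)$, where $w_k>0$, the $o_k>0$ are $\mathcal D_t$-measurable, and $o_0=1$. Suppose that $\mu_a=\mathbb 1\{j=a\}$. Let $\hat w\ge0$ be $\mathcal D_t$-measurable, with $\hat w_0>0$ and $\hat w_a\le u\hat w_0$. Then*

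$$I_t(a)\le8o_a^2\,\mathbb E[W\mid\mathcal D_t],\qquad W:=\frac{(\hat w_a-w_a)^2}{w_0^2}+u^2\Big(\frac{\hat w_j}{w_j}-1\Big)^2.$$

*Proof.* Put $y=\sum_ko_kw_k\ge w_0$ and $\hat y=\sum_ko_k\hat w_k$. Then $\bar\mu_t^\xi(a)=o_aw_a/y$. Its estimate $\hat\mu=o_a\hat w_a/\hat y$ is at most $o_au$ and satisfies

$$\hat\mu-\bar\mu_t^\xi(a)=\frac{o_a(\hat w_a-w_a)}y-\hat\mu\Big(\frac{\hat y}y-1\Big),\qquad\frac{\hat y}y-1=\mathbb E_t^\xi\Big[\frac{\hat w_j}{w_j}-1\Big].$$

By Jensen's inequality, the squared error is at most $2o_a^2\mathbb E_t^\xi W$. Its $Q_t$-mean bounds the posterior variance of $\bar\mu_t^\xi(a)$. Apply Lemma 1. □

### B.4 Proof of Theorem 2

**Construction.** Put $M=K-1$ and $\ell=d-M\ge d/2$. Let $\alpha\in(0,1/2]$ be chosen later. A user has a class $j\in\{0,\dots,M\}$ and a bit $b$, with

$$\mu_0=\tfrac12+\eta b,\qquad\mu_a=\mathbb 1\{j=a\}\quad(a\ge1).$$

The best arm is $j$. The base law $p_0=e^{f_0}$ gives equal probability to two groups.

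- *Diagnosed users* have $b=0$. Their class is $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,M\}$. Their context reveals the group and the class.
- *Undiagnosed users* have a uniform context $x\in\{1,\dots,\ell\}$ and a uniform bit $b$. Their class is $0$ with probability $1-\alpha$ and is otherwise uniform on $\{1,\dots,M\}$. These three variables are independent.

The $d$ features are $s\mathbb 1\{j=a\}$ for $1\le a\le M$, and $sh_y$ for $1\le y\le\ell$, where $h_y=b\,\mathbb 1\{x=y\}$. Assumption 1 holds.

Both $p^\xi/p_0$ and its inverse are at most $\Lambda:=e^{4s\|\xi\|_\infty}$. Put $\Xi=\{\Lambda\le2\}$. Fix $s>0$ so small that $\mathbb E\Lambda^3\le2$ and $\mathbb P(\xi\notin\Xi)\le1/(300H)$.

Let $w_k(\xi)$ be the probability of a diagnosed user of class $k$. For an undiagnosed user, $j$ and $b$ are independent under $\pi_t^\xi$. The class posterior has the form of Lemma 5, with $o_k=\alpha L_k/(1-\alpha)$ for $k\ge1$. On $\Xi$, these classes satisfy $w_k/w_0\in[1/(4M),4/M]$.

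**Step 1: a good event.** Fix an arm $a\ge1$ and consider user $n+1$ for large $n$. Let $\hat w_k$ be the empirical frequency corresponding to $w_k$ among the first $n$ users. Let $\mathcal B$ be the event that $\xi\in\Xi$ and that user $n+1$ is undiagnosed with class $0$. Then $\mathbb P(\mathcal B)\ge1/10$.

For each statement below, the probability that $\mathcal B$ occurs and the statement fails during the session is at most $1/100$. The constants do not depend on $\alpha$.

1. $\tilde\xi_t\in\Xi$ and $Q_t(\Xi)\ge1/2$. Each $\tilde\xi_t$ has the prior as its marginal law, and $Q_t(\Xi^c)$ is a martingale.

2. $\sum_{k\ge1}L_k\le CM$ and $|\log L_0|\le C$. This follows from the maximal inequalities of Section B.3.

3. $\hat w_0>0$ and $\hat w_a\le8\hat w_0/M$. This follows from the law of large numbers.

4. $\mathbb E[W\mid\mathcal D_t]\le C/(Mn)$, where $W$ is defined with $u=8/M$. This is Doob's inequality, because
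$$\mathbb E[W\mid\xi]\le\frac{w_a}{nw_0^2}+\frac{64}{M^2}\max_k\frac1{nw_k}\le\frac{C\Lambda^3}{Mn}.$$

5. $\mathbb E[S_x^2\mid\mathcal D_t]\le Cn/\ell$. Here $S_y$ is the variable of Lemma 2 for $h_y$, the index $x$ is the current context, and $S_x=0$ for a diagnosed user. Given $\xi$, the first $n$ summands of $S_y$ are centred and independent of user $n+1$. Thus
$$\mathbb ES_x^2\le n\sum_y\mathbb E\big[p^\xi(x=y)^2\big]+O(1)\le n/\ell$$
for large $n$, and Doob's inequality applies.

Let $\mathcal G_a$ be the event that $\mathcal B$ and all five statements hold. Then $\mathbb P(\mathcal G_a)\ge1/20$.

**Step 2: arm $a$ is never pulled on $\mathcal G_a$.** Consider a round before which arm $a$ has not been pulled for this user. Then $L_a=1$, and Lemma 5 gives

$$I_t(a)\le\frac{C\alpha^2}{Mn}.$$

For every parameter $\xi'$, we have $\mathrm{Cov}_t^{\xi'}(\mu_0,h_x)=\eta\,\mathrm{Var}_t^{\xi'}(b)\ge0$. For $\xi'\in\Xi$, statement 2 makes this at least $c\eta$. Statements 1 and 5 and Lemma 2 give

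$$I_t(0)\ge\frac{c\ell}{Hn}.$$

Every $\xi'\in\Xi$ also satisfies

$$\pi_t^{\xi'}(j\ne0)\le\frac{8\alpha}M\sum_{k\ge1}L_k\le C\alpha.\tag{6}$$

Take $\alpha$ small enough that this is at most $1/4$. Under $\tilde\xi_t$, arm $0$ then has the smallest regret, which is at most $C\alpha$. The regret of arm $a$ is larger by at least $1/4$. By Lemma 3(c), arm $a$ can be played only if

$$\frac{c\ell}{Hn}\le\frac{C\alpha^3}{Mn}.$$

Since $M\ell\ge Kd/4$, this fails for $\alpha=c_1\min\{1,(Kd/H)^{1/3}\}$ with a small universal $c_1$. Induction over the rounds proves the claim.

**Step 3: regret.** On $\mathcal G_a$, inequality (6) for the true parameter gives

$$\pi_t^\xi(j=a)=\pi_t^\xi(j=0)\,\frac{o_aw_a}{w_0}\ge\frac{3\alpha}{16M}.$$

A user of class $a$ loses at least $1/4$ on every other arm. For all large $n$, therefore,

$$R_{n+1}\ge\frac14\sum_t\sum_{a\ge1}\mathbb E\big[\pi_t^\xi(j=a)\,\mathbb 1\{a_t\ne a\}\big]\ge c\,\alpha H.\qquad\square$$

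**Remark 1** (Coverage cannot be dropped)**.** Take $K=2$, $\ell=1$ and $\alpha=1/4$, and delete the class feature. This model has rank one. For undiagnosed users, $I_t(1)=0<I_t(0)$. Lemma 3(c) shows that they never receive arm $1$, so $R_\infty\ge cH$.

### B.5 Proof of Theorem 3

Number the types $j=0,1,2$ in the stated order, and let $w$ be their population weights. The user posterior is proportional to $(w_0,L_1w_1,L_0w_2)$.

Put $w_{\min}=\min_jw_j$. The assumptions on the prior give $\mathbb Ew_{\min}^{-2}\le C$. Hence there is a universal $\omega>0$ such that $\Xi=\{w_{\min}\ge\omega\}$ has probability at least $1/2$. Also put $\Xi'=\{w_{\min}\ge\omega/4\}$.

Let $c_0$ be a small universal constant and let $N$ be large. If $\mathrm{BR}(N)>c_0NH$, both claimed bounds hold at this $N$. Otherwise $\mathrm{BR}(n)\le2c_0nH$ for every $n\in[N/2,N)$. We fix such an $n$ and bound $R_{n+1}$ from below.

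**Step 1: small regret makes the population estimable.** Given the data before user $i$, the rule is a fixed randomised policy for that session. Call $i$ *regular* if this policy has expected regret at most $\beta H$ on each of the three types. The constant $\beta$ is chosen below. Regularity is determined by the earlier data.

Put $k=\lceil H/2\rceil$ and label the session as follows. Set $Y_i=1$ if arm $0$ is pulled fewer than $k$ times. Otherwise set $Y_i=2$ if its first $k$ rewards average more than $(1+\eta)/2$, and $Y_i=0$ if they do not. Let $A_i$ be the matrix with entries $\mathbb P(Y_i=y\mid\text{type }j,\text{ earlier data})$.

The outcome $Y_i\ne1$ on type $1$ costs at least $H/4$, as does $Y_i=1$ on either other type. For a regular user, Markov's inequality therefore puts $A_i$ entrywise within $4\beta$ of

$$\begin{pmatrix}q&0&1-q\\0&1&0\\1-q&0&q\end{pmatrix},\qquad q=\Phi(\eta\sqrt k/2)\ge\Phi\big(1/(8\sqrt2)\big)>\tfrac12,$$

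where $\Phi$ is the standard normal distribution function. Choose a universal $\beta$ small enough that $\|A_i^{-1}\|\le C$. Then $X_i=A_i^{-1}e_{Y_i}$ is bounded, its entries sum to one, and its mean given $\xi$ and the earlier data is $w$.

Let $\mathcal E$ be the event that at least $n/2$ of the first $n$ users are regular. On $\mathcal E$, let $\hat w$ be the average of their $X_i$. Orthogonality of martingale increments gives

$$\mathbb E\big[\|\hat w-w\|^2\,\mathbb 1_{\mathcal E}\mid\xi\big]\le C/n.\tag{7}$$

Also $R_i\ge\beta H\,\mathbb E[w_{\min}\mathbb 1\{i\text{ is not regular}\}]$. By Markov's inequality,

$$\mathbb P(\xi\in\Xi,\ \mathcal E^c)\le4c_0/(\beta\omega).\tag{8}$$

**Step 2: a good event.** Let $\mathcal E'=\mathcal E\cap\{\min_j\hat w_j\ge\omega/2\}$. Let $\mathcal B$ be the event that $\xi\in\Xi$ and that user $n+1$ has type $0$, so $\mathbb P(\mathcal B)\ge\omega/2$. Fix a threshold $\lambda\in(0,1)$.

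For each statement below, the probability that $\mathcal B$ and the preceding statements hold, but this one fails during the session, is at most $\omega/20$. This requires $c_0$ small and $C$ and $n$ large. The constants do not depend on $\lambda$.

1. $\mathcal E'$ holds. This follows from (7) and (8).

2. $\tilde\xi_t\in\Xi'$ and $Q_t(\Xi')\ge1/2$. The event $\mathcal E'$ is determined by the data, so (7) gives
$$\mathbb P(\mathcal E',\tilde\xi_t\notin\Xi')=\mathbb E[\mathbb 1_{\mathcal E'}Q_t(\Xi'^c)]=\mathbb P(\mathcal E',\xi\notin\Xi')\le C/n.$$
Apply Markov's inequality and a union bound over the $H$ rounds.

3. $\mathbb E[W\mathbb 1_{\mathcal E'}\mid\mathcal D_t]\le C/n$ and $\mathbb E[S^2\mid\mathcal D_t]\le Cn$. Here $W$ is from Lemma 5 with $a=1$ and $u=2/\omega$. The variable $S$ is from Lemma 2 with $h=\mathbb 1\{j=2\}$, which is admissible because the covariance is nonsingular. Equation (7) and the bound on $\mathbb Ew_{\min}^{-2}$ give $\mathbb E[W\mathbb 1_{\mathcal E'}]\le C/n$. Also $\mathbb ES^2\le n$ for large $n$. Apply Doob's inequality.

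4. $L_1\le C$ and $|\log L_0|\le C$. This follows from Section B.3.

5. When $L_1$ first falls to $\lambda$ or below, it is at least $e^{-C}\lambda$. Along the pulls of arm $1$, the process $\log L_1$ has independent $\mathcal N(-\frac12,1)$ increments. Conditional on crossing from a height $y>0$ above the threshold, the overshoot exceeds $C$ with probability
$$\frac{\Phi(\frac12-y-C)}{\Phi(\frac12-y)}\le\frac{\Phi(\frac12-C)}{\Phi(\frac12)},$$
by log-concavity of $\Phi$.

Let $\mathcal G$ be the event that $\mathcal B$ and all five statements hold. Then $\mathbb P(\mathcal G)\ge\omega/4$.

**Step 3: exploration stops at the threshold.** On $\mathcal G$, every $\xi'\in\Xi'$ gives posterior probability at least $c$ to each of the types $0$ and $2$. Thus $\mathrm{Cov}_t^{\xi'}(\mu_0,h)=\eta\,\mathrm{Var}_t^{\xi'}(h)$ is at least $c\eta$ on $\Xi'$, and it is nonnegative everywhere. Lemmas 2 and 5 give

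$$I_t(0)\ge\frac c{Hn},\qquad I_t(1)\le\frac{CL_1^2}n.$$

The sampled probability of type $1$ is at most $4L_1/\omega$. If $L_1\le\lambda\le\omega/16$, then arm $0$ has sampled regret at most $C\lambda$, and that of arm $1$ is larger by at least $1/4$. By Lemma 3(c), arm $1$ can then be played only if

$$\frac c{Hn}+\epsilon\le\frac{C\lambda^3}n.$$

For $\epsilon=0$, this fails with $\lambda=c_1H^{-1/3}$ and a small universal $c_1$. For fixed $\epsilon>0$, it fails with $\lambda=\omega/16$ once $n$ is large. In either case, arm $1$ is not pulled again after $L_1$ reaches the threshold. A forced initial pull does not affect this conclusion, because it occurs while $L_1=1>\lambda$.

**Step 4: regret.** On $\mathcal G$, we now have $e^{-C}\lambda\le L_1\le C$ throughout the session. Under the true parameter, $\pi_t^\xi(j=1)\ge c\lambda$ and $\pi_t^\xi(j=0)\ge c$. Both arms therefore satisfy $\Delta_t^\xi(a)\ge c\lambda$, and so

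$$R_{n+1}\ge c\lambda H\,\mathbb P(\mathcal G)\ge c\lambda H.$$

Summing over $n\in[N/2,N)$ gives $\mathrm{BR}(N)\ge c\lambda HN$ for all large $N$. The two choices of $\lambda$ prove the two claims. □
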